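# The Exact Worst-Case Duality Gap of Block-Separable Quadratic Problems under Norm Constraints, with Applications to Quadratic Matrix Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider nonconvex quadratic problems with $m$ quadratic constraints over a compact set defined by convex conditions on the squared norms of blocks of variables. The Hessians are assumed block diagonal, which is no restriction on a single ball or sphere. For all such Hessians and all $m$, we determine the supremum of the duality gap over the linear and constant terms. It equals the largest gap that $m$ *linear* constraints can create for a Hessian of the Lagrangian. On a product of balls and spheres, this is the value of a knapsack problem in eigenvalue differences, maximized over the multipliers. In the same setting we find the optimal margin in the S-lemma and, under a connectivity condition, the worst-case distance between the image of a quadratic mapping and its convex hull. Applications are given to quadratic matrix programming, banded shift-invariant forms and Gaussian Hessians.

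**Keywords** Duality gap · Quadratic matrix functions · S-lemma · Convexity of quadratic maps · Shapley–Folkman lemma

## 1 Introduction

The problems studied here are built from quadratic functions

$$f_i(x)=x^TA_ix+2b_i^Tx+c_i,\qquad x\in\mathbb R^N,\quad i=0,\dots,m.\tag{1}$$

The symmetric matrices $A_i$, which we call the *Hessians*, may be indefinite. We call $b_i$ and $c_i$ the *lower-order terms*.

Apart from regularity conditions, the classical hidden convexity theorems restrict only the Hessians and the number of functions. Beck [1, 2], extending [3, 4], treated *quadratic matrix* (QM) functions $\mathrm{Tr}(Z^*AZ)+2\Re\,\mathrm{Tr}(B^*Z)+c$ of $Z\in\mathbb F^{n\times r}$. He proved strong duality, an S-lemma and convexity of the image for up to $\theta r$ constraints, where $\theta=1$ for $\mathbb F=\mathbb R$ and $\theta=2$ for $\mathbb F=\mathbb C$.

Such theorems give no information once there is one constraint too many, or once the Hessians are perturbed. We therefore ask how badly the three properties can fail for given Hessians. Their failure is measured by:

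(i) the *duality gap*;

(ii) the *margin* by which a system of inequalities must be infeasible before multipliers certify it;

(iii) the *Hausdorff distance* between the image of a quadratic mapping and its convex hull.

We determine the supremum of each quantity over the lower-order terms. The variable ranges over a compact set defined by convex conditions on the squared norms of its blocks, and the Hessians are block diagonal. For (iii), the set must also satisfy a connectivity condition.

In each case, nonconvex quadratic constraints cost exactly as much as linear constraints imposed on a Lagrangian. For example, take $m$ constraints on a product of $p$ unit spheres, and let $A^k(\lambda)$ be the $k$th diagonal block of $A_0+\sum_i\lambda_iA_i$. The worst-case duality gap is

$$\sup_{\lambda}\ \max_{d_1+\dots+d_p\le m}\ \sum_{k=1}^p\Big[\alpha_{d_k+1}\big(A^k(\lambda)\big)-\alpha_1\big(A^k(\lambda)\big)\Big].\tag{2}$$

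Here $\lambda$ ranges over the admissible multipliers, the $d_k$ are nonnegative integers, and $\alpha_j$ denotes the $j$th smallest eigenvalue. For one sphere the Hessians are arbitrary, and (2) is the supremum of $\alpha_{m+1}-\alpha_1$.

Formula (2) joins two lines of work. The first derives a *zero* gap from repeated eigenvalues. Besides [1, 2], it includes the conditions of Wang and Kılınç-Karzan [5, 6] and the dimension condition of Jeyakumar and Li [7]. In infinite dimensions it includes the S-procedure of Megretski and Treil [8] and the spectral approach of Matveev [9]. The second line derives a *small* gap from separability, through the Shapley–Folkman lemma; see Aubin and Ekeland [10] and Udell and Boyd [11]. The refinement of Bi and Tang [12] already has the form of a knapsack problem. For quadratic functions on balls, these estimates charge each exceptional block its full negative curvature, and so do not detect eigenvalue multiplicity. To our knowledge, neither line has produced the exact worst case for general given Hessians.

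Our method also has predecessors. Continuous families of exact minimizers were used to prove convexity by Gutkin, Jonckheere and Karow [13] and, in a general framework, by Chandrasekaran, Duff, Rodriguez and Shu [14]. Such families need not exist. We construct continuous families of *near*-minimizers with a sharp bound on the loss. The construction averages squared coordinates, which are the variables underlying the hidden convexity result of Ben-Tal and Teboulle [15]. Our lower bounds develop the example in [5, Proposition 2].

In Sect. 2 we define the defect of a matrix, compute it for the main examples and construct the near-minimizers. The duality gap and the S-lemma are treated in Sect. 3, and images in Sect. 4. Section 5 contains the applications. The general proofs use Brouwer's theorem and are nonconstructive; a rounding procedure for one sphere is given in Appendix A.

**Notation** The Euclidean norm and the spectral norm are denoted by $\|\cdot\|$. The eigenvalues of a symmetric or Hermitian matrix $A$ are $\alpha_1(A)\le\alpha_2(A)\le\cdots$, and $\alpha_j(A)=+\infty$ if $j$ exceeds the order of $A$. Euclidean projection onto a closed convex set $C$ is $\mathrm{Proj}_C$. A minimum over the empty set is $+\infty$, and $\mathrm{val}(\mathrm P)$ is the optimal value of problem (P).

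## 2 The Defect of a Matrix and Continuous Near-Minimizers

All our formulas involve one quantity, the defect. It is defined in Sect. 2.1 and computed in Sect. 2.2. In Sect. 2.3 we show that it bounds the price of choosing minimizers continuously.

### 2.1 Block-Radial Sets and the Defect

Write $x=(x^1;\dots;x^p)$ with $x^k\in\mathbb R^{N_k}$. Throughout the paper, $X$ is a *block-radial set*, meaning that

$$X=\{x\in\mathbb R^N:(\|x^1\|^2,\dots,\|x^p\|^2)\in\mathcal T\}$$

for a nonempty compact convex set $\mathcal T\subseteq\mathbb R^p_+$. Balls, spheres and their products are block-radial. With blocks of size one, so are the $\ell_\nu$ balls for $2\le\nu\le\infty$.

**All Hessians are assumed symmetric and block diagonal** with respect to this partition. The $k$th diagonal block of $A$ is $A^k$.

An *eigen-subspace* of $A$ is a subspace spanned by eigenvectors of $A$, each supported in a single block. Put $q_{A,b}(x)=x^TAx+2b^Tx$. For an integer $d\ge0$, the *$d$th defect* of $A$ is

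$$\rho_d(A)=\sup_{E,b}\Big\{\min_{X\cap E^\perp}q_{A,b}-\min_Xq_{A,b}\Big\},\tag{3}$$

where $E$ ranges over the eigen-subspaces of $A$ of dimension at most $d$, and $b$ ranges over $E^\perp$.

**Lemma 2.1** *Either $\rho_d\equiv+\infty$, or $\rho_d$ is finite, positively homogeneous and satisfies*

$$|\rho_d(A)-\rho_d(A')|\le2R^2\|A-A'\|,\qquad R=\max_{x\in X}\|x\|.$$

*Proof* The set $X$ is invariant under block diagonal orthogonal maps. We may therefore replace $A$ by the diagonal matrix of its eigenvalues, sorted within each block, and let $E$ range over coordinate subspaces. The pairs $(E,b)$ then no longer depend on $A$. By Weyl's inequality, each finite minimum in (3) changes by at most $R^2\|A-A'\|$ when $A$ is replaced by $A'$. Homogeneity follows by scaling $b$. □

### 2.2 Closed Forms for the Defect

Suppose that $X$ is a product of unit balls and unit spheres. Define

$$\sigma_j^k(A)=\begin{cases}\alpha_j(A^k),&\text{if the $k$th factor is a sphere},\\ \min\{\alpha_j(A^k),0\},&\text{if the $k$th factor is a ball}.\end{cases}$$

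**Proposition 2.1** (Products of Balls and Spheres) *For such a product,*

$$\rho_d(A)=\max\Big\{\sum_{k=1}^p\big[\sigma^k_{d_k+1}(A)-\sigma^k_1(A)\big]:\ d_k\in\mathbb Z_+,\ \sum_{k=1}^pd_k\le d\Big\}.$$

*Proof* Both minima in (3) split over the blocks, so it suffices to treat $p=1$. Let $A=\mathrm{diag}(\alpha_1,\dots,\alpha_N)$, and let $E$ be spanned by the coordinates in a set $J$ with $|J|\le d$. The choice $b=0$, $J=\{1,\dots,\min\{d,N\}\}$ gives $\rho_d(A)\ge\sigma_{d+1}-\sigma_1$.

For the reverse inequality, assume that $\sigma_{d+1}$ is finite. Take any $J$ with $|J|\le d$ and any $b$ with $b_J=0$. Let $u$ minimize $q_{A,b}$ over $X$, and put $\omega=\|u_J\|^2\le1$. Setting $u_J$ to zero increases $q_{A,b}$ by at most $-\sigma_1\omega$. If $X$ is a ball and $\sigma_{d+1}=0$, this proves the claim.

Otherwise $d<N$ and $\sigma_{d+1}=\alpha_{d+1}$. Choose $j\le d+1$ outside $J$, and replace $u_j$ by $\pm(u_j^2+\omega)^{1/2}$, with sign opposite to that of $b_j$. This restores the norm, does not increase the linear term, and adds at most $\sigma_{d+1}\omega$ to the quadratic term. The total increase is at most $(\sigma_{d+1}-\sigma_1)\omega$. □

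On the box $[-1,1]^N$, the defect is the sum of the $d$ largest negative curvatures, which is the Shapley–Folkman bound of [11]. The next formula interpolates between the box and the Euclidean ball.

**Proposition 2.2** ($\ell_\nu$ Balls) *Let $X$ be the unit $\ell_\nu$ ball, $2<\nu<\infty$, with blocks of size one, and put $s=\nu/(\nu-2)$. Order the coordinates so that the numbers $a_j=\max\{-A_{jj},0\}$ are nonincreasing. Then*

$$\rho_d(A)=\|(a_1,\dots,a_N)\|_s-\|(a_{d+1},\dots,a_N)\|_s.$$

*Proof* By Hölder's inequality, the minimum of $x^TAx$ over $\{x\in X:x_J=0\}$ is $-\|a_{J^c}\|_s$. Thus $b=0$ gives the lower bound.

Now let $b_J=0$ and let $u$ minimize $q_{A,b}$ over $X$. We show that imposing $x_J=0$ costs at most $\|a\|_s-\|a_{J^c}\|_s$. If $a_{J^c}=0$, it suffices to set $u_J$ to zero.

Otherwise put $w_j=|u_j|^\nu$, so that the quadratic term is $\Theta(w)=\sum_jA_{jj}w_j^{2/\nu}$. Let $w^0_j=(a_j/\|a_{J^c}\|_s)^s$ for $j\notin J$, and $w^0_J=0$. Then $\sum_jw_j^0=1$ and $\Theta(w^0)=-\|a_{J^c}\|_s$. Since $\sum_{j\notin J}(w_j^0-w_j)\ge\sum_{j\in J}w_j$, there is a vector $e$ with

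$$\sum_je_j=0,\qquad e_J=-w_J,\qquad 0\le e_j\le\max\{w_j^0-w_j,0\}\quad(j\notin J).$$

Both $w+e$ and $w^0-e$ are nonnegative with sum at most one, and

$$\Theta(w+e)+\Theta(w^0-e)\le\Theta(w)+\Theta(w^0).$$

Indeed, the terms indexed by $J$ are only exchanged, and $t\mapsto A_{jj}t^{2/\nu}$ is convex whenever $e_j>0$. Since $\Theta(w^0-e)\ge-\|a\|_s$, we get $\Theta(w+e)-\Theta(w)\le\|a\|_s-\|a_{J^c}\|_s$. Take $|x_j|=(w_j+e_j)^{1/\nu}$ with signs opposite to those of $b$. Then $x\in X$, $x_J=0$ and $b^Tx\le b^Tu$. □

### 2.3 Continuous Selection of Near-Minimizers

Let $A(\lambda)$ and $b(\lambda)$ be affine in $\lambda$, and let $\lambda$ range over a compact semialgebraic set $\Omega$ of dimension at most $d$.

A minimizer can jump when the linear term becomes orthogonal to an entire eigenspace of a block. Accordingly, let $E(A,b)$ be the sum, over all $k$, of those eigenspaces of $A^k$ that are orthogonal to $b^k$. It is an eigen-subspace of $A$ orthogonal to $b$. A single perturbation makes it small for all parameters at once.

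**Lemma 2.2** *For almost every $e\in\mathbb R^N$,*

$$\dim E\big(A(\lambda),b(\lambda)+e\big)\le d\qquad\text{for all }\lambda\in\Omega.$$

*Proof* Let $S\subseteq\Omega\times\mathbb R^N$ be the set of pairs $(\lambda,e)$ that violate the inequality. It is described by a first-order formula, and hence is semialgebraic.

For fixed $\lambda$, the blocks of $A(\lambda)$ have finitely many eigenspaces. The fiber of $S$ over $\lambda$ is therefore a finite, possibly empty, union of affine subspaces of dimension at most $N-d-1$. The dimension of a semialgebraic set is at most that of its base plus the largest dimension of a fiber, and projections do not increase dimension [16, Chap. 4]. Thus the projection of $S$ onto $\mathbb R^N$ has dimension at most $N-1$, and so has measure zero. □

**Theorem 2.1** (Continuous Near-Minimizers) *Suppose that $\rho_d$ is finite, and write $q_\lambda=q_{A(\lambda),b(\lambda)}$. For every $\varepsilon>0$ there is a continuous map $x:\Omega\to X$ such that*

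$$q_\lambda(x(\lambda))\le\min_Xq_\lambda+\rho_d(A(\lambda))+\varepsilon\qquad\text{for all }\lambda\in\Omega.\tag{4}$$

*Proof* Adding $e$ to $b(\lambda)$ changes $q_\lambda$ by at most $2R\|e\|$ on $X$. By Lemma 2.2, we may therefore assume that $\dim E(A(\lambda),b(\lambda))\le d$ on $\Omega$. Denote the right-hand side of (4) by $\beta(\lambda)$. It is continuous by Lemma 2.1.

*Local selections.* Fix $\mu\in\Omega$. By (3), there is $y\in X$, orthogonal to $E(A(\mu),b(\mu))$, with $q_\mu(y)<\beta(\mu)$. Let $\alpha$ be an eigenvalue of $A^k(\mu)$, with spectral projector $\Pi$. If $\Pi b^k(\mu)=0$, then $\Pi y^k=0$, and we set $\varphi_k(\alpha)=0$. Otherwise we set

$$\varphi_k(\alpha)=\|\Pi y^k\|\,/\,\|\Pi b^k(\mu)\|.$$

Extend $\varphi_k$ to a continuous nonnegative function on $\mathbb R$.

Replacing $y^k$ by $-\varphi_k(A^k(\mu))b^k(\mu)$ preserves the norm of its component in every eigenspace. Hence it preserves the quadratic term and membership in $X$. By the Cauchy–Schwarz inequality, it does not increase the linear term. We may thus assume that $y$ has this form.

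For $\lambda$ near $\mu$, define a block diagonal matrix $H_\mu(\lambda)$ by

$$H_\mu^k(\lambda)=\frac{\|y^k\|}{\|\varphi_k(A^k(\lambda))b^k(\lambda)\|}\,\varphi_k(A^k(\lambda))\quad\text{if }y^k\ne0,$$

and by $H_\mu^k(\lambda)=0$ if $y^k=0$. This matrix is positive semidefinite and continuous in $\lambda$. The point $y_\mu(\lambda)=-H_\mu(\lambda)b(\lambda)$ has the same block norms as $y$, and $y_\mu(\mu)=y$. Consequently, on a neighborhood of $\mu$ in $\Omega$,

$$y_\mu(\lambda)\in X,\qquad q_\lambda(y_\mu(\lambda))<\beta(\lambda).\tag{5}$$

*Gluing.* Cover $\Omega$ by finitely many of these neighborhoods, and let $\{\pi_\mu\}$ be a subordinate partition of unity. Define the continuous maps

$$H(\lambda)=\Big(\sum_\mu\pi_\mu(\lambda)H_\mu(\lambda)^2\Big)^{1/2},\qquad x(\lambda)=-H(\lambda)b(\lambda).$$

Fix $\lambda$ and omit it from the notation. Each $H_\mu^k$ is a function of $A^k$, so $A$, $H$ and all the $H_\mu$ are diagonal in a common blockwise orthonormal basis. It follows that

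$$\|x^k\|^2=\sum_\mu\pi_\mu\|y_\mu^k\|^2,\qquad x^TAx=\sum_\mu\pi_\mu\,y_\mu^TAy_\mu.$$

The first identity and the convexity of $\mathcal T$ give $x\in X$. A root mean square is at least the corresponding mean, so $H\succeq\sum_\mu\pi_\mu H_\mu$. Hence

$$b^Tx=-b^THb\le\sum_\mu\pi_\mu\,b^Ty_\mu.$$

By (5), $q_\lambda(x)\le\sum_\mu\pi_\mu q_\lambda(y_\mu)<\beta(\lambda)$. □

## 3 The Worst-Case Duality Gap

We prove the main theorem in Sect. 3.1 and derive the corresponding S-lemma in Sect. 3.2.

### 3.1 The Exact Formula

Let $\Lambda\subseteq\mathbb R^m$ be a closed convex set with nonempty interior. For the functions (1), put $F=(f_1;\dots;f_m)$ and

$$L(x,\lambda)=f_0(x)+\lambda^TF(x),\qquad g(\lambda)=\min_{x\in X}L(x,\lambda),\qquad A(\lambda)=A_0+\sum_{i=1}^m\lambda_iA_i.$$

Consider the pair of problems

$$(\mathrm P)\quad\min_{x\in X}\ \sup_{\lambda\in\Lambda}L(x,\lambda),\qquad\qquad(\mathrm D)\quad\sup_{\lambda\in\Lambda}g(\lambda).$$

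For $\Lambda=\mathbb R_+^{l}\times\mathbb R^{m-l}$, problem (P) minimizes $f_0$ over $X$ subject to $l$ quadratic inequalities and $m-l$ quadratic equations. Compact sets $\Lambda$ give minimax and penalized problems. When $X$ is a product of balls and spheres, (D) has the value of the usual semidefinite dual, by strong duality for the trust region subproblem [17].

**Theorem 3.1** (Exact Worst-Case Duality Gap) *Let $X$ be block-radial, and let $A_0,\dots,A_m$ be block diagonal.*

(i) *For all lower-order terms,*

$$\mathrm{val}(\mathrm D)\le\mathrm{val}(\mathrm P)\le\sup_{\lambda\in\Lambda}\big\{g(\lambda)+\rho_m(A(\lambda))\big\}.$$

(ii) *The supremum of $\mathrm{val}(\mathrm P)-\mathrm{val}(\mathrm D)$, over all lower-order terms for which $\mathrm{val}(\mathrm D)$ is finite, equals*

$$\Gamma=\sup_{\lambda\in\Lambda}\rho_m(A(\lambda))\in[0,+\infty].$$

*Proof* (i) The first inequality is weak duality. Let $\beta$ be the supremum on the right, and assume that it is finite. For a large integer $j$, the set $\Lambda_j=\Lambda\cap[-j,j]^m$ is nonempty. Apply Theorem 2.1 to the Lagrangian, with $\Omega=[-j,j]^m$, $d=m$ and $\varepsilon=1/j$. We obtain a continuous map with $L(x(\lambda),\lambda)\le\beta+1/j$ on $\Lambda_j$.

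By Brouwer's theorem, the map $\lambda\mapsto\mathrm{Proj}_{\Lambda_j}\big(\lambda+F(x(\lambda))\big)$ has a fixed point $\lambda^j\in\Lambda_j$. Put $x_j=x(\lambda^j)$. The projection inequality gives $(\lambda-\lambda^j)^TF(x_j)\le0$ for $\lambda\in\Lambda_j$. Therefore

$$L(x_j,\lambda)\le L(x_j,\lambda^j)\le\beta+1/j\qquad\text{for all }\lambda\in\Lambda_j.$$

Any limit point $x\in X$ of $\{x_j\}$ satisfies $L(x,\lambda)\le\beta$ for all $\lambda\in\Lambda$.

(ii) By (i), the gap never exceeds $\Gamma$. For the converse, fix $\bar\lambda\in\operatorname{int}\Lambda$, an eigen-subspace $E$ of $A(\bar\lambda)$ with $\dim E\le m$, and $b\in E^\perp$. Let $u$ minimize $q=q_{A(\bar\lambda),b}$ over $X$, and put $u'=u-2\,\mathrm{Proj}_Eu$. This reflection is block diagonal, commutes with $A(\bar\lambda)$ and fixes $b$. Hence $u'\in X$ and $q(u')=q(u)$.

Choose a linear map $V:\mathbb R^N\to\mathbb R^m$ with kernel $E^\perp$, so that $Vu'=-Vu$. Write $Q(x)=(x^TA_1x;\dots;x^TA_mx)$. For $K>0$, define

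$$F(x)=Q(x)+KVx-\tfrac12\big(Q(u)+Q(u')\big),\qquad f_0=q-\bar\lambda^TF.$$

These functions have the prescribed Hessians, and $L(x,\lambda)=q(x)+(\lambda-\bar\lambda)^TF(x)$. Since $F(u)+F(u')=0$, we have $g(\lambda)\le q(u)$ for every $\lambda$, with equality at $\bar\lambda$. Thus $\mathrm{val}(\mathrm D)=\min_Xq$.

The set $\Lambda$ contains a ball of some radius $\eta>0$ about $\bar\lambda$, so

$$\mathrm{val}(\mathrm P)\ge\min_{x\in X}\big\{q(x)+\eta\|F(x)\|\big\}.$$

If these minima stay bounded along a sequence $K\to\infty$, their minimizers satisfy $Vx\to0$. By compactness, $\liminf_{K\to\infty}\mathrm{val}(\mathrm P)\ge\min_{X\cap E^\perp}q$. Taking the supremum over $E$ and $b$ shows that the worst-case gap is at least $\rho_m(A(\bar\lambda))$. By Lemma 2.1, the supremum of this quantity over $\operatorname{int}\Lambda$ is $\Gamma$. □

Together with Proposition 2.1, this proves (2). Taking $A_1=\dots=A_m=0$ shows that $\rho_m(A)$ is itself the worst-case gap for an objective with Hessian $A$ under $m$ linear constraints. This gives the interpretation stated in the introduction. For particular lower-order terms, the gap may of course be smaller than $\Gamma$.

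**Remark 3.1** The theorem extends to prescribed sparsity patterns. Suppose that each $f_i$, $i\ge1$, may depend only on the blocks in a set $S_i$. In (3), admit only those $E$ whose basis eigenvectors can be matched to distinct constraints, a vector in block $k$ being matched to some $i$ with $k\in S_i$. Theorem 3.1 holds with this modified defect.

For the lower bound, take the matched vectors as the corresponding rows of $V$, and let the other rows be zero. For the upper bound, consider a set $\mathcal K$ of blocks. Its data depend only on the $n(\mathcal K)$ multipliers $\lambda_i$ with $S_i\cap\mathcal K\ne\emptyset$. Lemma 2.2, applied to every $\mathcal K$, shows that for almost every $e$ the part of $E(A(\lambda),b(\lambda)+e)$ in those blocks has dimension at most $n(\mathcal K)$. Hall's theorem supplies the matching, and the remaining arguments are unchanged.

**Remark 3.2** Fix $0<\kappa<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes a bound $\beta$ with $\mathrm{val}(\mathrm P)-\kappa\Gamma\le\beta\le\mathrm{val}(\mathrm P)$, even for one ball and linear inequalities. This follows from Brieden's theorem [18] that, unless $\mathrm P=\mathrm{NP}$, the largest Euclidean norm $R_C$ on a polytope $C$ given by rational inequalities has no polynomial-time constant-factor approximation.

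Indeed, minimize $-\|x\|^2$ over the unit ball subject to $tx\in C$. Here $\Gamma\le1$. If this problem is infeasible, which convex quadratic programming detects, then $R_C>t$. Otherwise its value is $-\min\{1,R_C^2/t^2\}$. So $\beta>-1$ implies $R_C<t$, while $\beta\le-1$ implies $R_C^2\ge(1-\kappa)t^2$. Bisection on $t$ would approximate $R_C$ within a constant factor.

### 3.2 An S-Lemma with Optimal Margin

**Corollary 3.1** *Let $X$ be block-radial, and let $h_0,\dots,h_m$ be quadratic functions with block diagonal Hessians $B_0,\dots,B_m$. Suppose that*

$$\Gamma=\max\Big\{\rho_m\Big(\sum_{i=0}^m\lambda_iB_i\Big):\ \lambda\ge0,\ \sum_{i=0}^m\lambda_i=1\Big\}$$

*is finite. If $\max_ih_i(x)\ge\Gamma$ for every $x\in X$, then some convex combination of $h_0,\dots,h_m$ is nonnegative on $X$. No smaller margin than $\Gamma$ makes this implication valid for all lower-order terms.*

*Proof* Apply Theorem 3.1 with $f_0=h_0$, $f_i=h_i-h_0$ and $\Lambda=\{\lambda\in\mathbb R_+^m:\sum_i\lambda_i\le1\}$. Then $\mathrm{val}(\mathrm P)=\min_X\max_ih_i\ge\Gamma$ implies $\mathrm{val}(\mathrm D)\ge0$, and the dual optimum is attained. If $\gamma<\Gamma$, some instance has a gap larger than $\gamma$. Adding a common constant to its functions gives $\mathrm{val}(\mathrm P)=\gamma$ and $\mathrm{val}(\mathrm D)<0$. □

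## 4 Distance between the Image of a Quadratic Mapping and Its Convex Hull

In this section there is no objective function, and $A(\lambda)=\sum_{i=1}^m\lambda_iA_i$. Fix a norm $\|\cdot\|_\diamond$ on $\mathbb R^m$, with dual norm $\|\cdot\|_*$. The nonconvexity of the image is

$$\delta(F)=\max_{y\in\operatorname{conv}F(X)}\ \min_{x\in X}\|F(x)-y\|_\diamond.$$

The multipliers now range over a sphere of dimension $m-1$, which lowers the index of the defect by one. We need the following connectivity condition:

$$\text{every continuous map from the unit sphere of }\mathbb R^m\text{ into }X\text{ extends continuously to the unit ball.}\tag{6}$$

It holds if $0\in X$, because $X$ is then star-shaped. It also holds for products of balls and spheres in which every sphere has $N_k>m$.

**Theorem 4.1** (Exact Worst-Case Nonconvexity of the Image) *Let $X$ be a block-radial set satisfying* (6), *and let $A_1,\dots,A_m$ be block diagonal. Then*

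$$\sup_{b_i,c_i}\delta(F)=\max_{\|\lambda\|_*=1}\rho_{m-1}(A(\lambda)).\tag{7}$$

*In particular, for the unit sphere of $\mathbb R^N$ with $N>m$ and arbitrary symmetric $A_i$, the right-hand side is $\max_{\|\lambda\|_*=1}[\alpha_m(A(\lambda))-\alpha_1(A(\lambda))]$.*

*Proof* Suppose first that the right-hand side of (7) is finite, and let $\gamma$ exceed it. Fix $y\in\operatorname{conv}F(X)$ and put $C=\{z:\|z-y\|_\diamond\le\gamma\}$. Let $\Omega$ be the Euclidean unit sphere of $\mathbb R^m$. Theorem 2.1 with $d=m-1$ and small $\varepsilon$, together with the homogeneity of the defect, gives a continuous map $x:\Omega\to X$ with

$$\lambda^TF(x(\lambda))\le\lambda^Ty+\gamma\|\lambda\|_*=\max_{z\in C}\lambda^Tz,\qquad\lambda\in\Omega.\tag{8}$$

Extend it to the unit ball by (6).

Suppose that $F(X)\cap C=\emptyset$. Then $v(\lambda)=F(x(\lambda))-\mathrm{Proj}_CF(x(\lambda))$ never vanishes. By Brouwer's theorem, $v/\|v\|$ has a fixed point $\lambda$, which necessarily lies in $\Omega$. This $\lambda$ is an outer normal to $C$ at $\mathrm{Proj}_CF(x(\lambda))$. Therefore

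$$\lambda^TF(x(\lambda))=\max_{z\in C}\lambda^Tz+\|v(\lambda)\|,$$

contradicting (8). Hence $\delta(F)\le\gamma$.

For the reverse inequality, fix $\bar\lambda$ with $\|\bar\lambda\|_*=1$. Take $E,b,q,u,u'$ as in the proof of Theorem 3.1(ii), now with $\dim E\le m-1$. Choose $w$ with $\bar\lambda^Tw=1$, and a linear map $V:\mathbb R^N\to\bar\lambda^\perp$ with kernel $E^\perp$. Put

$$F(x)=Q(x)+2(b^Tx)w+KVx.$$

Then $\bar\lambda^TF=q$, and $y=\frac12(F(u)+F(u'))\in\operatorname{conv}F(X)$ does not depend on $K$. If $x_K$ minimizes $\|F(x)-y\|_\diamond$ over $X$, then

$$\|F(x_K)-y\|_\diamond\ge\bar\lambda^T(F(x_K)-y)=q(x_K)-\min_Xq.$$

Along any sequence $K\to\infty$ on which these distances are bounded, $Vx_K\to0$. Their lower limit is therefore at least $\min_{X\cap E^\perp}q-\min_Xq$. Taking the supremum over $E$, $b$ and $\bar\lambda$ proves (7). □

**Remark 4.1** Condition (6) cannot be omitted. If $X$ is the unit sphere of $\mathbb R^m$ and all $A_i=0$, the right-hand side of (7) is zero, but the image under $F(x)=x$ is not convex.

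## 5 Applications

Theorems 3.1 and 4.1 reduce questions about nonconvexity to eigenvalue estimates. We give three examples. In this section $\|\cdot\|_\diamond$ is the Euclidean norm.

### 5.1 Applications I: Quadratic Matrix Programming with Any Number of Constraints

Let $f_i(Z)=\mathrm{Tr}(Z^*A_iZ)+2\Re\,\mathrm{Tr}(B_i^*Z)+c_i$, where $Z\in\mathbb F^{n\times r}$. In this subsection, $A_i$ and $A(\lambda)$ denote the Hermitian $n\times n$ matrices.

**Theorem 5.1** *Let $X=\{Z\in\mathbb F^{n\times r}:\|Z\|_F=1\}$.*

(i) *The worst-case duality gap of* (P) *over all $B_i,c_i$, in the sense of Theorem* 3.1(ii), *is*

$$\sup_{\lambda\in\Lambda}\big[\alpha_{j+1}(A(\lambda))-\alpha_1(A(\lambda))\big],\qquad j=\Big\lfloor\frac m{\theta r}\Big\rfloor.$$

(ii) *If $m<\theta rn$, then in the setting of Sect.* 4,

$$\sup_{B_i,c_i}\delta(F)=\max_{\|\lambda\|=1}\big[\alpha_j(A(\lambda))-\alpha_1(A(\lambda))\big],\qquad j=\Big\lceil\frac m{\theta r}\Big\rceil.$$

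*Proof* As a real quadratic form in $\theta rn$ variables, $\mathrm{Tr}(Z^*AZ)$ has the eigenvalues of $A$, each repeated $\theta r$ times. Apply Proposition 2.1 and Theorems 3.1 and 4.1. □

When $m+1\le\theta r$, part (i) gives a zero gap. This is Beck's count, with the norm constraint included. Beyond that count, every further $\theta r$ constraints raise the eigenvalue index by exactly one. For $m=\theta r$, part (ii) gives a convex image when $n\ge2$. This is the spherical form of [1, Theorem 3.4], whose hypothesis $n\ge2$ appears here as condition (6).

The same argument applies to sums of QM functions of unit-norm variables $Z_k\in\mathbb F^{n_k\times r_k}$. The worst-case gap becomes

$$\sup_{\lambda\in\Lambda}\ \max\Big\{\sum_k\big[\alpha_{j_k+1}(A^k(\lambda))-\alpha_1(A^k(\lambda))\big]:\ j_k\in\mathbb Z_+,\ \theta\sum_kr_kj_k\le m\Big\}.$$

If all $r_k=r$, at most $m/(\theta r)$ blocks contribute, compared with $m$ in the Shapley–Folkman estimate.

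### 5.2 Applications II: Shift-Invariant Forms on a Finite Horizon

Megretski and Treil [8] showed that the S-procedure is lossless for finitely many shift-invariant quadratic forms on an infinite horizon. For banded forms, we obtain the rate at which convexity emerges on a finite horizon, with arbitrary linear terms.

Let $X$ be the unit sphere of signals $(x_1,\dots,x_h)$, $x_t\in\mathbb R^n$, treated as a single block. Let $A_i=(C^i_{s-t})_{s,t=1}^h$, where $C^i_{-j}=(C^i_j)^T$ and $C_j^i=0$ for $|j|>w$, with an integer $w\ge1$. Define the Hermitian symbol and its bound by

$$\widehat C_\lambda(\omega)=\sum_{i=1}^m\lambda_i\sum_{|j|\le w}C^i_je^{-\mathrm ij\omega},\qquad M=\max_{\|\lambda\|=1,\ \omega}\|\widehat C_\lambda(\omega)\|.$$

**Theorem 5.2** *If $h\ge2wm$, then $\delta(F)\le49M(wm/h)^2$ for all lower-order terms. For $n=w=1$ and $2\le m\le h/2$, there are such Hessians with $M=2$ and $\sup\delta(F)\ge4(m^2-1)/(h+1)^2$.*

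*Proof* Fix a unit vector $\lambda$. Let $a=\min_\omega\alpha_1(\widehat C_\lambda(\omega))$, attained at $\omega_0$ with unit eigenvector $v$. Parseval's identity gives $\alpha_1(A(\lambda))\ge a$.

The real trigonometric polynomial $\phi(\omega)=v^*\widehat C_\lambda(\omega)v$ has degree at most $w$ and attains its minimum $a$ at $\omega_0$. By Bernstein's inequality, $|\phi''|\le w^2M$. Hence, for $|\xi|\le\pi$,

$$\phi(\omega_0+\xi)\le a+\tfrac12w^2M\xi^2\le a+\tfrac{\pi^2}8w^2M|e^{\mathrm i\xi}-1|^2.$$

Put $l=\lfloor h/m\rfloor-w$, so that $l\ge1$ and $l+1\ge h/(2m)$. Let $(s_t)$ be the unit sequence proportional to $\sin(\pi t/(l+1))$ for $1\le t\le l$ and zero elsewhere. It satisfies $\sum_t(s_{t+1}-s_t)^2\le\pi^2/(l+1)^2$. By Parseval's identity, the complex signal $s_te^{\mathrm it\omega_0}v$ has Rayleigh quotient at most

$$a+\frac{\pi^4w^2M}{8(l+1)^2}\le a+49M(wm/h)^2.$$

The horizon contains $m$ translates of this signal whose supports are more than $w$ apart. They are orthogonal, both in the usual sense and with respect to $A(\lambda)$. By the Courant–Fischer theorem, the same bound holds for $\alpha_m(A(\lambda))$. Theorem 4.1 now gives the upper estimate.

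For the lower estimate, let $A_1$ be the adjacency matrix of a path on $h$ vertices, and let the other Hessians vanish. Then

$$\alpha_m(A_1)-\alpha_1(A_1)=2\cos\frac\pi{h+1}-2\cos\frac{m\pi}{h+1}\ge\frac{4(m^2-1)}{(h+1)^2},$$

and Theorem 4.1 applies again. □

### 5.3 Applications III: Gaussian Hessians and Adversarial Lower-Order Terms

Wang and Kılınç-Karzan [6] proved approximate exactness for a fixed number of constraints in a model with random Hessians and adversarial lower-order terms. For images of the sphere, we can determine how fast the number of functions may grow.

**Theorem 5.3** *Let $X$ be the unit sphere of $\mathbb R^N$ and let $m=m(N)<N$. Let $A_i=(G_i+G_i^T)/\sqrt{2N}$, where all entries of $G_1,\dots,G_m$ are independent standard Gaussians. As $N\to\infty$, $\sup_{b_i,c_i}\delta(F)$ tends to zero in probability if and only if $m/N\to0$.*

*Proof* For a unit vector $\lambda$, $A(\lambda)$ has the law of $A_1$. We use three standard facts [19]. The empirical spectrum converges to the semicircle law on $[-2,2]$. The extreme eigenvalues converge to $\pm2$. Each ordered eigenvalue differs from its median by more than $t$ with probability at most $2e^{-Nt^2/4}$, by Gaussian concentration.

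Suppose that $m/N\to0$. The medians of $\alpha_1$ and $\alpha_m$ then both tend to $-2$. Fix $0<t\le1/2$, and take a $t$-net of the unit sphere of $\mathbb R^m$ with at most $(3/t)^m=e^{o(N)}$ points. With probability tending to one, every point of the net satisfies

$$\alpha_m(A(\lambda))-\alpha_1(A(\lambda))\le3t,\qquad\|A(\lambda)\|\le3.$$

On this event, $\|A(\lambda)\|\le3/(1-t)\le6$ on the whole sphere. Weyl's inequality then bounds $\alpha_m-\alpha_1$ by $15t$ on the whole sphere. By Theorem 4.1, $\sup\delta(F)\le15t$.

If instead $m\ge cN$ along a subsequence, with $c>0$, the semicircle law keeps $\alpha_m(A_1)-\alpha_1(A_1)$ above a positive constant with probability tending to one. By Theorem 4.1, the same holds for $\sup\delta(F)$. □

## Appendix A: A Rounding Procedure for One Sphere

Let $X$ be the unit sphere of $\mathbb R^N$ with $N>m$, and let $\Lambda$ be compact. The semidefinite relaxation of (P) is

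$$\min_{z,W}\Big\{\max_{\lambda\in\Lambda}\big[L(z,\lambda)+\mathrm{Tr}(A(\lambda)W)\big]:\ W\succeq0,\ \|z\|^2+\mathrm{Tr}\,W=1\Big\}.\tag{9}$$

By the minimax theorem, its value is at most $\mathrm{val}(\mathrm D)$. We round it by moving along directions of negative curvature. The dimension count that produces these directions is classical in second-order optimality theory; see, e.g., [20, Chap. 20].

Let $M\ge1$ bound both $\sum_{i=0}^m(\|A_i\|+\|b_i\|)$ and $\max_\Lambda\|\lambda\|$. Then $\Gamma\le2M^2$. The input consists of numbers $\gamma\in[\Gamma,2M^2]$ and $\varepsilon\in(0,1]$, and a feasible point $(z_0,W)$ of (9) with objective value $v$.

Write $W=(1-\|z_0\|^2)U$, where $U\succeq0$ and $\mathrm{Tr}\,U=1$. Define

$$\begin{aligned}
\tilde f_i(z)&=f_i(z)+(1-\|z\|^2)\mathrm{Tr}(A_iU),\qquad\widetilde F=(\tilde f_1;\dots;\tilde f_m),\\
\psi(y)&=\max_{\lambda\in\Lambda}\Big\{\lambda^Ty-\frac{\varepsilon}{2M^2}\|\lambda\|^2\Big\},\\
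\Phi(z)&=\tilde f_0(z)+\psi(\widetilde F(z))+(\gamma+\varepsilon)(1-\|z\|^2).
\end{aligned}$$

The gradient $\nabla\psi(y)=\mathrm{Proj}_\Lambda(M^2y/\varepsilon)$ has Lipschitz constant $M^2/\varepsilon$.

**Algorithm ROUND**

1. Set $z\leftarrow z_0$ and $\tau\leftarrow\varepsilon/(2M^2)$.
2. While $\|z\|\le1-\tau$, repeat:
   - (a) Set $\lambda\leftarrow\nabla\psi(\widetilde F(z))$.
   - (b) In the span of $m+1$ lowest orthonormal eigenvectors of $A(\lambda)$, find a unit vector $u$ orthogonal to $\nabla\tilde f_1(z),\dots,\nabla\tilde f_m(z)$.
   - (c) Choose the sign of $u$ so that $\nabla\Phi(z)^Tu\le0$, and set $z\leftarrow z+\tau u$.
3. Return $x=z/\|z\|$.

**Theorem A.1** *Under these assumptions, Algorithm ROUND stops after at most $160M^6/\varepsilon^3$ iterations, and its output satisfies $\max_{\lambda\in\Lambda}L(x,\lambda)\le v+\gamma+7\varepsilon$.*

*Proof* The iterates remain in the unit ball. In one iteration, each $\tilde f_i$ with $i\ge1$ changes by $\tau^2(u^TA_iu-\mathrm{Tr}(A_iU))$. Hence $\widetilde F$ changes by at most $2M\tau^2$ in norm. Moreover,

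$$u^TA(\lambda)u-\mathrm{Tr}(A(\lambda)U)\le\alpha_{m+1}(A(\lambda))-\alpha_1(A(\lambda))\le\gamma.$$

The smoothness of $\psi$ and the choice of sign therefore give

$$\Phi(z+\tau u)-\Phi(z)\le-\varepsilon\tau^2+\frac{2M^4\tau^4}{\varepsilon}=-\frac{\varepsilon\tau^2}2.$$

On the unit ball, $\|\nabla\Phi\|\le4M^2+2(\gamma+\varepsilon)\le10M^2$. Thus $\Phi$ varies by at most $20M^2$, which gives the iteration bound.

The final normalization moves $z$ by at most $\tau$, and so increases $\Phi$ by at most $5\varepsilon$. Since $\Phi(z_0)\le v+\gamma+\varepsilon$ and $\max_\Lambda L(x,\cdot)\le\Phi(x)+\varepsilon/2$, the result follows. □
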